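# Coresets That Preserve the Likelihood: An Integer Exponent Law for Transformation Models and Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(1\pm\varepsilon)$-approximation of a log-likelihood allows an error that grows with the sample size $n$, whereas likelihood ratios and posteriors require a bounded error. We determine what a bounded error costs. Consider any analytic model on compact data and parameter sets whose score is algebraic over the rationals. We prove that there is an integer $k$ such that the optimal coreset has $\Theta(\log^k n)$ points, the optimal summary of any kind has $\Theta(\log^{k+1}n)$ bits, and one-pass maximum likelihood estimation takes $\Theta(\log^{k+1}n)$ bits of memory. The first two lower bounds hold even for i.i.d. data. We have $k=0$ exactly for exponential families, so the result is a quantitative form of the Darmois–Koopman–Pitman theorem. For multivariate conditional transformation models (MCTMs), we obtain coresets of optimal size, logarithmic in $n$, that cover the entire parameter space without a convex hull. For flows built from MCTM layers, the exponent is the size of the largest receptive field. For residual neural flows, it is the data dimension.

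## 1 INTRODUCTION

When a dataset is too large to be processed repeatedly, one may replace it by a small weighted subset, called a *coreset*. Ideally, this leaves likelihood-based inference unchanged. Exponential families allow this at constant size, because they have finite-dimensional sufficient statistics. Under regularity conditions, they are the only such models (Darmois, 1935; Koopman, 1936; Pitman, 1936). This classical theorem does not say how large an *approximate* summary of any other model has to be.

Ding et al. (2026) recently brought coresets to flexible multivariate density models. Their construction for MCTMs achieves relative error $\varepsilon$, which permits a log-likelihood error of order $\varepsilon n$. It also stores a convex hull approximation of exponential worst-case size. They close by asking how far coresets can be extended to normalizing flows.

We answer this question for bounded log-likelihood error. For a broad class of models, the answer is governed by a single integer.

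### 1.1 Brief Introduction to MCTMs and Flows

A normalizing flow transforms an observation $y\in\mathbb R^J$ by an injective map $T_\theta$. With a Gaussian reference distribution, the loss of $y$ is
$$\ell(y,\theta)=\tfrac12\|T_\theta(y)\|^2-\log\det\nabla T_\theta(y).$$

An MCTM without covariates (Klein et al., 2022) is the one-layer flow $T_\theta(y)=\Lambda\,(h_1(y_1),\dots,h_J(y_J))^T$ on $[0,1]^J$. The matrix $\Lambda$ is unit lower triangular. Each $h_j$ has strictly increasing coefficients in the Bernstein basis of degree $d\ge2$.

For data $y_1,\dots,y_n$, let $f(\theta)=\sum_i\ell(y_i,\theta)$. A **$\delta$-coreset** is a set $S\subseteq[n]$ with weights $w_i\ge0$ such that
$$\Big|\sum_{i\in S}w_i\ell(y_i,\theta)-f(\theta)\Big|\le\delta\qquad\text{for all parameters }\theta .$$
It preserves every likelihood ratio, and the posterior density under every prior, within a factor $e^{\pm2\delta}$.

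### 1.2 Our Goals and Contributions

1. **A sharp law for all algebraic models.** One integer $k$ determines the optimal coreset size, summary length and streaming memory (Theorem 2.6). It is the growth rate of the space spanned by the parameter derivatives of $\ell$. No rates between consecutive powers of $\log n$ occur.

2. **Optimal MCTM coresets without a convex hull.** Suppose that each data coordinate is $0$, $1$, or at least $2^{-B}$ away from both. This holds for all $B$-bit fixed-point data. We determine the optimal size jointly in $J,d,B$ and large $n$ (Theorem 3.1 and Lemma 3.2).

3. **The exponents of normalizing flows.** We compute $k$ for stacked MCTM layers of any depth. We also compute it for residual tanh flows, which are not algebraic (Theorems 3.1 and 3.3).

| Model | Optimal size of a $1$-coreset |
|---|---|
| Exponential family | $\Theta(1)$ |
| Any other univariate algebraic model, e.g., Cauchy | $\Theta(\log n)$ |
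| MCTM | $\Theta(J^2d^2+JdB\log n)$ |
| Stacked MCTM layers with largest receptive field of size $k$ | $\Theta(\log^k n)$ |
| Residual tanh flow, logistic regression, symmetric Gaussian mixture | $\Theta(\log^J n)$ |

The constants in the MCTM row are absolute. The others depend on the model.

### 1.3 Related Work

**Coresets for transformation models.** Ding et al. (2026) sample $O(J^2d^2c^6\ln^3(cdJ)/\varepsilon^2)$ points, where $c$ bounds the density. Following Lie and Munteanu (2024), they require derivatives above $\eta$ at the data. They then add the convex hull, or an approximation of size $\eta^{-\Theta(d)}$. We use the constraint of increasing Bernstein coefficients instead, and need neither $c$ nor $\eta$.

**Approximate sufficiency.** Huggins et al. (2017) summarize generalized linear models by polynomial statistics. Zhang (2026) obtains polylogarithmic quadrature rules for exponential family mixtures from a zero-free complex neighborhood. The upper bound in Theorem 3.1 is a multivariate version of that idea which survives composition of layers. Like Maalouf et al. (2019), we turn linear statistics into subsets by Carathéodory's theorem. These works give upper bounds on the size.

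Hayashi and Tan (2018) show that $\frac D2\log n+O(1)$ bits suffice to approximately reconstruct the *distribution* of a well-specified sample with $D$ parameters. Campbell (2024) bounds the error of a single posterior. Both goals are weaker than preserving the likelihood function.

**Low-rank kernels.** Upper bounds on approximate rank are known for analytic kernels (Webb, 2025) and, through Hilbert functions, for kernels on varieties (Altschuler and Parrilo, 2021). Two-sided spectral bounds are known for special classes such as dot-product kernels (Scetbon and Harchaoui, 2021). Kolmogorov and Tikhomirov (1959) determined the entropy of the class of *all* bounded analytic functions. We know of no earlier result that gives the exact order for every algebraic kernel. Our lower bound uses the integrality of determinants of Taylor coefficients, in the spirit of the Borel–Dwork rationality criterion (Dwork, 1960).

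## 2 LIKELIHOOD CORESET CONSTRUCTION

All proofs are in Appendix A. Let $\mathcal Y\subset\mathbb R^J$ be a compact box and $\mathcal T\subset\mathbb R^D$ a compact parameter set, both with nonempty interior. A **model** is a real analytic function $\ell$ on $U\times V$, where $U\supset\mathcal Y$ and $V\supset\mathcal T$ are open and connected. Fix $y_0\in\mathcal Y$ and $\theta_0\in\mathcal T$, and put
$$K(y,\theta)=\ell(y,\theta)-\ell(y,\theta_0)-\ell(y_0,\theta)+\ell(y_0,\theta_0).$$
We exclude the trivial case $K\equiv0$. The model is a (possibly curved) **exponential family** if $K$ is a finite sum of products $u(y)v(\theta)$.

The model is **algebraic** if each mixed derivative $g=\partial_{y_j}\partial_{\theta_l}\ell$ satisfies an equation $F(y,\theta,g)=0$, where $F$ is a nonzero polynomial with integer coefficients. This places no condition on normalizing constants. It covers every analytic flow built from arithmetic operations, roots and rational constants, at any depth. It also covers Student location-scale families with fixed rational degrees of freedom.

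The **approximate rank** $\rho(\varepsilon)$ is the least $m$ such that $K$ is uniformly within $\varepsilon$, on $\mathcal Y\times\mathcal T$, of a sum of $m$ products $u(y)v(\theta)$ of arbitrary real functions. The model **has exponent $k$** if $\rho(\varepsilon)=\Theta(\log^k(1/\varepsilon))$ as $\varepsilon\to0$. Our analysis has three parts.

**1) Algebraic Part.** Define
$$E_r(\theta)=\operatorname{span}\{\partial_\theta^\alpha K(\cdot,\theta):1\le|\alpha|\le r\},\qquad H(r)=\max_{\theta\in V}\dim E_r(\theta).$$
Thus $H(r)$ counts the linearly independent statistics among the derivatives of the loss up to order $r$. Its polynomial growth is an instance of the dimension polynomial of Kolchin (1964).

**Lemma 2.1.** *In every model, $H(r)$ agrees for large $r$ with a nonzero polynomial of some degree $k\le D$. We have $k=0$ if and only if the model is an exponential family. Moreover, $\rho(\varepsilon)=O(\log^k(1/\varepsilon))$.*

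For example, let $\ell=-\log\langle\theta,a(y)\rangle$ with polynomial $a$. Its derivatives are multiples of the monomials in $a(y)/\langle\theta,a(y)\rangle$. So $k$ is the dimension of the projective variety swept out by $a(y)$. For a logarithmic term of an MCTM this variety is a curve, however complicated its convex hull may be.

**2) Arithmetic Part.** Linear independence alone gives no lower bound, because the statistics could be nearly dependent. We show that algebraicity prevents this. For $z=(y,\theta)$, let
$$c_{\beta\alpha}(z)=\frac{\partial_y^\beta\partial_\theta^\alpha\ell(z)}{\beta!\,\alpha!}.$$
A **Taylor matrix of order $r$** is a square submatrix of $(c_{\beta\alpha}(z))_{1\le|\beta|,|\alpha|\le r}$. Fix any nondegenerate compact box $\mathcal Z$ in the interior of $\mathcal Y\times\mathcal T$.

**Lemma 2.2.** *In an algebraic model, for every $r\ge1$ there are $z\in\mathcal Z$ and an $H(r)\times H(r)$ Taylor matrix $\Gamma$ at $z$, of order $O(r)$, with $|\det\Gamma|\ge e^{-O(rH(r))}$.*

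**Lemma 2.3.** *For every model and every $C_0$ there is $C$ with the following property. If an $m\times m$ Taylor matrix $\Gamma$ of order $r$ at a point of $\mathcal Z$ satisfies $|\det\Gamma|\ge e^{-C_0rm}$, then $\rho(e^{-Cr})>m/2$.*

**3) Statistical Part.** Our summary consists of the values of the log-likelihood at a few test parameters, which do not depend on the data. A **$\delta$-summary** is a bit string from which $f$ can be recovered with uniform error at most $\delta$.

**Lemma 2.4.** *Let the model have exponent $k$. For $0<\delta\le n/2$, every dataset has a $\delta$-coreset of size $O(\log^k(n/\delta))$. For $n^{-O(1)}\le\delta\le1$, there is a deterministic $\delta$-summary of $O(\log^{k+1}n)$ bits that can be maintained under insertions, deletions and merges.*

Conversely, the values at suitable test parameters are spread out. A **random sample** means i.i.d. data from a fixed density on $\mathcal Y$ that is bounded away from zero.

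**Lemma 2.5.** *Let the model have exponent $k$. For large $n$, there are $m=\Theta(\log^kn)$ parameters $\theta_1,\dots,\theta_m\in\mathcal T$ with the following property. Let $\phi(y)=(\ell(y,\theta_j)-\ell(y,\theta_0))_{j\in[m]}$, and let $X$ be the sum of $\phi$ over a random sample of size at least $n/2$. Then*
$$\sup_x\Pr\big[\|X-x\|_\infty\le n^{1/8}\big]\le n^{-m/8}.$$

**Main Result.** The memory of a one-pass algorithm is the number of bits it keeps between observations. We do not restrict its computation.

**Theorem 2.6.** *Every algebraic model has exponent $k$, where $k\le\min\{J,D\}$ is the integer from Lemma 2.1. In every model with exponent $k$, the following hold for $n^{-O(1)}\le\delta\le1$ as $n\to\infty$.*

1. *Every dataset has a $\delta$-coreset of size $O(\log^kn)$. With probability $1-o(1)$, every $\delta$-coreset of a random sample has size $\Omega(\log^kn)$, even if arbitrary real weights are allowed.*
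2. *There is a deterministic $\delta$-summary of $O(\log^{k+1}n)$ bits. Any scheme that produces a $\delta$-summary of a random sample with probability at least $1/2$ uses $\Omega(\log^{k+1}n)$ bits.*
3. *Suppose that each $p_\theta=e^{-\ell(\cdot,\theta)}$ is a probability density on $\mathcal Y$. A deterministic one-pass algorithm with $O(\log^{k+1}n)$ bits finds $\hat\theta\in\mathcal T$ with $f(\hat\theta)\le\min f+\delta$ on every stream of length at most $n$. Any one-pass algorithm that does so with probability at least $1-1/n$ needs $\Omega(\log^{k+1}n)$ bits.*

The normalization in part 3 can always be arranged by conditioning the model on $\mathcal Y$, which leaves $K$ unchanged. No identifiability or convexity is assumed.

## 3 MCTMS AND NORMALIZING FLOWS

For stacked MCTM layers we give explicit constants and drop compactness of the parameter set.

A **Bernstein flow** has $L$ layers of the form $x\mapsto\Lambda h(x)$, alternating coordinatewise and linear maps as in Chen and Gopinath (2000). Each $\Lambda$ is unit triangular in some order of the coordinates. A prescribed set of its off-diagonal entries is free, and the others are zero. Between layers, each coordinate is rescaled by the increasing affine map that takes its range over $x\in[0,1]^J$ to $[0,1]$.

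We call each polynomial $h_j$ in each layer a *unit*. Its **receptive field** is the set of data coordinates connected to its input through diagonal or free entries. For $B\ge2$, put $I_B=[2^{-B},1-2^{-B}]$.

**Theorem 3.1.** *Consider a Bernstein flow whose largest receptive field has size $k$. Let $G=d^L$ and $0<\delta\le nJ$. Every dataset in $(I_B\cup\{0,1\})^J$ has a $\delta$-coreset, valid for all parameters, of size at most*
$$J^2(G+1)^{2k}+JL\,\big(C\,GB\log(2nJL/\delta)\big)^k,$$
*where $C$ is an absolute constant. For a fixed architecture and fixed $B$, every $1$-coreset of a random sample from $I_B^J$ has size $\Omega(\log^kn)$, with probability $1-o(1)$.*

An MCTM has $L=k=1$, so the size is $O(J^2d^2+JdB\log(2nJ/\delta))$. Ding et al. normalize the loss so that $f\ge nJ$. The choice $\delta=\varepsilon nJ$ therefore gives relative error $\varepsilon$ with $O(J^2d^2+JdB\log(2/\varepsilon))$ observations. A second layer, placed after one with a full triangular $\Lambda$, raises the exponent from $1$ to $J$.

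**Lower Bounds.** Both terms of the MCTM bound are necessary.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for $J,d,B\ge2$ and $n\ge(JdB)^C$, some dataset of $n$ points in $I_B^J$ requires size $\Omega(J^2d^2+JdB\log n)$ for any MCTM $1$-coreset.*

Lemma 2.3 also settles several standard models that are not algebraic.

**Theorem 3.3.** *Let $0$ be an interior point of $\mathcal Y\times\mathcal T$. The following models have exponent $J$, so parts 1–3 of Theorem 2.6 apply with $k=J$:*

1. *the logistic loss $\log(1+e^{-\langle\theta,y\rangle})$;*
2. *the mixture $\frac12N(\theta,I)+\frac12N(-\theta,I)$;*
3. *any composition of layers $x\mapsto x+W'\tanh(Wx+b)$ with parameters $W,W',b$ satisfying $\|W\|\|W'\|<1$, including the planar flows of Rezende and Mohamed (2015).*

## 4 DISCUSSION AND EXTENSIONS

**Role of the assumptions.** Analyticity cannot be dropped. Take the Laplace loss $|y-\theta|$ and the data $y_i=i/n$. The loss of a coreset of size $m$ is affine on some subinterval of $[0,1]$ of length $1/(m+1)$, whereas $f(\theta)=n(\theta^2-\theta+\frac12)+O(1)$. Hence $m=\Omega(\sqrt n)$ for $\delta=1$.

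Algebraicity cannot be dropped either. The analytic kernel $\sum_{j\ge1}e^{-j^2}\cos(jy)\cos(j\theta)$ on $[0,\pi]^2$ has singular values proportional to $e^{-j^2}$, and its exponent is $1/2$. We do not know whether the law extends to all algebraic functions with transcendental coefficients, or up to $\log\log n$ factors to all networks with exponential gates.

**Dimension dependence.** Theorem 2.6 is asymptotic in $n$ for a fixed model, and its constants may be exponential in the dimensions. Theorem 3.3 shows that no bound of the form $C(\text{model})\cdot\log^{O(1)}n$, with a universal exponent, can hold for residual flows.

**Data streams and distributed data.** Our summaries are vectors of sums, so merging them adds no error. We do not bound the time needed to choose the test parameters or to minimize a nonconvex loss. Whether part 3 of Theorem 2.6 holds at constant failure probability remains open.

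## 5 SUMMARY AND CONCLUSION

For algebraic models, the distinction between exponential families and all other families is the first step of a hierarchy indexed by an integer $k$. The same integer governs coresets, arbitrary summaries and one-pass estimation. MCTMs sit at $k=1$, the lowest level outside exponential families. In deeper Bernstein flows, $k$ counts the coordinates that are mixed before a nonlinearity is applied.

## A THEORETICAL RESULTS

### A.1 Preliminaries

Let $N=J+D$. Constants may depend on the model unless they are called absolute. We use three standard facts.

**Cauchy estimates.** By compactness, there are $M,\varrho>0$ such that $K$ extends holomorphically, with modulus at most $M$, to the polydisc of radius $\varrho$ around each point of $\mathcal Y\times\mathcal T$. Its Taylor coefficient of multi-index $\gamma$ is then at most $M\varrho^{-|\gamma|}$ in absolute value.

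**Interpolation.** Let $0<\kappa\le1$. Interpolate a function $g$ on the grid $z+\{0,\kappa/R,\dots,\kappa\}^N$ by a polynomial of degree at most $R$ in each variable. Let $I_\gamma(g)$ be its coefficient of $(\,\cdot-z)^\gamma$. Then
$$|I_\gamma(g)|\le\kappa^{-|\gamma|}(4e)^{NR}\max_{\rm grid}|g|.\tag{1}$$
Indeed, for $N=\kappa=1$ and $z=0$, the $i$-th Lagrange polynomial has coefficients bounded by $2^RR^R/(i!(R-i)!)$. These bounds sum to $4^RR^R/R!\le(4e)^R$. Rescaling and taking tensor products gives (1).

**Carathéodory's theorem.** For any finite-dimensional space $E$ of functions, at most $\dim E$ data points with nonnegative weights reproduce the sum over the data of every function in $E$. Suppose that $1\in E$ and that each $\ell(\cdot,\theta)$ is uniformly within $\delta/(2n)$ of a function in $E$. Then these points form a $\delta$-coreset.

### A.2 Algebraic Part

**Proof of Lemma 2.1.** Let $\mathbb F$ be the fraction field of the analytic functions on $V$. For $\alpha\ne0$, regard $v_\alpha=(\partial_\theta^\alpha K(y,\cdot))_{y\in U}$ as a vector over $\mathbb F$. Then $H(r)$ is the rank over $\mathbb F$ of $\{v_\alpha:1\le|\alpha|\le r\}$, since both numbers equal the size of the largest minor that does not vanish identically. In particular, $\dim E_r(\theta)=H(r)$ on an open dense subset of $V$.

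Order the multi-indices by degree and then lexicographically. Call $\alpha$ *dependent* if $v_\alpha$ is an $\mathbb F$-linear combination of earlier vectors. Differentiating such a relation in $\theta_l$ shows that $\alpha+e_l$ is dependent too. So the dependent indices are the exponents of a monomial ideal, and $H(r)$ counts the nonconstant monomials of degree at most $r$ outside it.

For any monomial ideal in $D$ variables, this count is eventually a polynomial of degree at most $D$ (Cox et al., 2015, Chapter 9). It is nonzero here because $K\not\equiv0$.

If $k=0$, all derivatives at $\theta_0$ lie in one finite-dimensional space $E$. By analyticity, every linear relation among point evaluations that holds on $E$ also holds for each $K(\cdot,\theta)$. Hence $K(\cdot,\theta)\in E$ for all $\theta$, and the model is an exponential family. The converse is immediate.

Finally, partition $\mathcal T$ into $O(1)$ pieces, each within sup-distance $\varrho/2$ of a center in $\mathcal T$. On each piece, expand $K$ in $\theta$ to degree $r$ around the center. The error is at most $M\sum_{|\alpha|>r}2^{-|\alpha|}=O((2/3)^r)$. The expansion is a sum of at most $H(r)+1$ products. Take $r=O(\log(1/\varepsilon))$. ∎

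### A.3 Arithmetic Part

**Proof of Lemma 2.2.** For each mixed derivative $g$, choose a nonzero $F_g\in\mathbb Z[z,X]$ of least degree in $X$ with $F_g(z,g)=0$. By minimality, $\Delta_g=\partial_XF_g(z,g)$ is not identically zero. Let $a_g\in\mathbb Z[z]$ be the leading coefficient of $F_g$ in $X$. Then $\psi_g=a_gg$ is a root of a monic polynomial over $\mathbb Z[z]$.

Let $\mathcal R=\mathbb Z[z,(\psi_g)_g]$. It is a ring of analytic functions on a connected set, so it has no zero divisors. The *length* of a polynomial is the sum of the absolute values of its coefficients. We say that $P\in\mathcal R$ has *size at most $s$* if it can be written as an integer polynomial in $z$ and the $\psi_g$ of degree at most $s$ and length at most $e^s$. Size is subadditive under products. A sum of $q$ terms has size at most the largest size of a term plus $\ln q$.

*Step 1: denominators grow only geometrically.* We show that there is a nonzero $\Delta\in\mathcal R$ such that, for every mixed derivative $g$,
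$$\Delta^s\,\partial^\gamma g/\gamma!\ \text{ lies in }\mathcal R\text{ and has size }O(s)\qquad(s\ge1,\ |\gamma|\le s).\tag{2}$$
This is a version of the theorem of Eisenstein (1852) with a variable base point.

Define a formal power series $u(t)=\sum_{\gamma\ne0}u_\gamma t^\gamma$ by $g(z+\Delta_g^2t)=g(z)+\Delta_gu(t)$. Thus $u_\gamma=\Delta_g^{2|\gamma|-1}\partial^\gamma g/\gamma!$. Expand $F_g(z+\Delta_g^2t,\,g+\Delta_gu)=0$ in $t$ and $u$. The constant term vanishes, and the term linear in $u$ and free of $t$ is $\Delta_g^2u$. Every other term is also divisible by $\Delta_g^2$. Dividing gives a finite sum
$$u=\sum_{2|\mu|+i\ge2}G_{\mu i}\,t^\mu u^i,\qquad G_{\mu i}\in\mathbb Z[z,g].$$

This equation determines the $u_\gamma$ recursively. By induction, $u_\gamma$ is an integer polynomial of degree at most $2|\gamma|-1$ in the $G_{\mu i}$: the term $(\mu,i)$ contributes degree at most $1+2(|\gamma|-|\mu|)-i$. So $u_\gamma$ has degree $O(|\gamma|)$ in $(z,g)$.

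To bound lengths, replace each $G_{\mu i}$ in the equation by its length. By the implicit function theorem, the new equation has a convergent power series solution that vanishes at $0$. Its coefficients dominate the lengths of the $u_\gamma$, which are therefore $e^{O(|\gamma|)}$.

Multiplication by $a_g^{O(|\gamma|)}$ converts $u_\gamma$ into a polynomial in $(z,\psi_g)$. Thus (2) holds with $\Delta=\prod_ga_g^C\Delta_g^2$ for a large integer $C$.

*Step 2: nonzero elements are neither too small nor too flat.* Let $P\in\mathcal R$ be nonzero and of size at most $s$, where $s\ge1$. Let $\Psi$ be the vector of all monomials $\prod_g\psi_g^{i_g}$ with $0\le i_g<\deg_XF_g$. Multiplication by each $\psi_g$ acts on $\Psi$ by a fixed matrix over $\mathbb Z[z]$. Hence $P\Psi=A\Psi$ for a matrix $A$ of fixed dimension, whose entries in $\mathbb Z[z]$ have degree $O(s)$ and length $e^{O(s)}$.

So $P$ is a root of the characteristic polynomial of $A$, say $\sum_ip_i(z)P^i=0$. Let $p=p_{i_0}$ be its lowest nonzero coefficient. Cancelling $P^{i_0}$ gives
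$$p=-P\sum_{i>i_0}p_iP^{\,i-i_0-1}.\tag{3}$$
The last sum is at most $e^{O(s)}$ in absolute value on $\mathcal Z$. The polynomial $p$ has degree $O(s)$. One of its coefficients of top degree is a nonzero integer, and translation does not change that coefficient. Applying (1) on a grid inside $\mathcal Z$ gives $\max_{\mathcal Z}|p|\ge e^{-O(s)}$. Therefore
$$\max_{\mathcal Z}|P|\ge e^{-O(s)}.\tag{4}$$

The derivation of (3) also works with $\theta$ fixed and with real coefficients. Let $P$ be a real polynomial of degree at most $s$ in $y$ and the $\psi_g(y,\theta)$, not identically zero on $U$. Then $P$ divides, as an analytic function, a nonzero polynomial in $y$ of degree $O(s)$. Consequently, with a constant independent of $\theta$,
$$P\text{ vanishes to order at most }O(s)\text{ at every point of }U.\tag{5}$$

*Step 3: a nonzero minor of order $O(r)$.* Write $H=H(r)$. Choose $\theta$ with $\dim E_r(\theta)=H$ and $\Delta(\cdot,\theta)\not\equiv0$. Both conditions hold on open dense sets.

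Let $u\in E_r(\theta)$ be nonzero. Since $u(y_0)=0$, some $\partial_{y_j}u$ is not identically zero. By (2), $\Delta^r\partial_{y_j}u$ is a real polynomial of degree $O(r)$ in $y$ and the $\psi_g$. By (5), $u$ has a nonzero Taylor coefficient at $y_0$ with $1\le|\beta|\le Cr$, for a constant $C\ge1$.

So the matrix $(c_{\beta\alpha}(y_0,\theta))$ with $1\le|\beta|\le Cr$ and $1\le|\alpha|\le r$ has rank $H$. Fix the rows and columns of a nonsingular $H\times H$ submatrix. Call this submatrix $\Gamma(z)$, now viewed as a function of the base point.

*Step 4: the minor is large somewhere.* For each row $\beta$, choose $j$ with $\beta_j\ge1$ and multiply the row by $\beta_j$. For each column $\alpha$, choose $l$ with $\alpha_l\ge1$ and multiply the column by $\alpha_l$. Every entry becomes a Taylor coefficient $\partial^\gamma g/\gamma!$ of a mixed derivative, with $|\gamma|\le s:=\lceil(C+1)r\rceil$. Now multiply all entries by $\Delta^s$.

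By (2), the resulting determinant is a nonzero element of $\mathcal R$ of size $O(sH)+\ln H!$. This is $O(rH)$, because $H\le(r+1)^D$. By (4), the determinant has absolute value at least $e^{-O(rH)}$ somewhere in $\mathcal Z$. On $\mathcal Z$, the factors we introduced have product at most $e^{O(rH)}$ in absolute value. The lemma follows. ∎

**Proof of Lemma 2.3.** Choose $\kappa\le1$ so small that $z+[0,\kappa]^N\subset\mathcal Y\times\mathcal T$ for all $z\in\mathcal Z$, and that $(4e)^N\cdot2\kappa/\varrho\le1/e$. Let $R\ge2r$ be an integer, and use the interpolation grid at the base point of $\Gamma$.

On this grid, $K$ differs from its Taylor polynomial of total degree $R$ by at most $2^NM(2\kappa/\varrho)^R$. Interpolation reproduces that polynomial. So (1) gives, for the entries of $\Gamma$,
$$|I_{(\beta,\alpha)}(K)-c_{\beta\alpha}|\le2^NM\kappa^{-2r}e^{-R}.$$

Suppose that $\tilde K$ is a sum of at most $m/2$ products and is within $\varepsilon=(4e)^{-NR}e^{-R}$ of $K$. The functional $I_{(\beta,\alpha)}$ is a tensor product of functionals in $y$ and in $\theta$. So the matrix $(I_{(\beta,\alpha)}(\tilde K))$ has rank at most $m/2$. By (1), it differs from $\Gamma$ by at most $e^{O(r)-R}$ in each entry.

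Since $m\le(r+1)^J$, at least $m/2$ singular values of $\Gamma$ are at most $e^{O(r)-R}$. By the Cauchy estimates, all of them are at most $e^{O(r)}$. Hence $|\det\Gamma|\le e^{O(rm)-Rm/2}$. This contradicts the hypothesis when $R$ is a large constant multiple of $r$. For that $R$, we have $\rho(\varepsilon)>m/2$ and $\varepsilon=e^{-O(r)}$. ∎

### A.4 Statistical Part

The following maximal volume argument is due to Goreinov and Tyrtyshnikov (2011).

**Lemma A.1.** *Let $m=\rho(\varepsilon)\ge1$. There are $x_1,\dots,x_m\in\mathcal Y$ and $\theta_1,\dots,\theta_m\in\mathcal T$ such that:*

*(a) the matrix $A=(K(x_i,\theta_j))$ has an inverse with entries bounded by $1/\varepsilon$;*

*(b) $|K(y,\theta)-\sum_jb_j(\theta)K(y,\theta_j)|\le(m+1)^2\varepsilon$ on $\mathcal Y\times\mathcal T$, for continuous functions $b_j$ with $|b_j|\le1$.*

*Proof.* Let $v_s$ be the maximum of $|\det(K(x_i,\theta_j))_{i,j\le s}|$, with $v_0=1$. If $v_s>0$, take a maximizing matrix $A_s$ and put $b(\theta)=A_s^{-1}(K(x_i,\theta))_i$. Cramer's rule gives $|b_j|\le1$. The Schur complement formula gives
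$$\Big|K(y,\theta)-\sum_{j\le s}b_j(\theta)K(y,\theta_j)\Big|\le v_{s+1}/v_s .$$
For $s<m$, the definition of $\rho$ therefore forces $v_{s+1}/v_s>\varepsilon$. The entries of $A_m^{-1}$ are at most $v_{m-1}/v_m$, which proves (a).

If $v_{m+1}=0$, then (b) is immediate. Otherwise, $A_{m+1}$ is entrywise within $\varepsilon$ of a singular matrix, and its inverse has entries at most $v_m/v_{m+1}$. Comparing operator norms gives $1\le(m+1)^2\varepsilon\,v_m/v_{m+1}$, which proves (b). ∎

**Proof of Lemma 2.4.** Apply Lemma A.1 with $\varepsilon=c(\delta/n)^2$ for a small constant $c$. Then $m=O(\log^k(n/\delta))$ and $(m+1)^2\varepsilon\le\delta/(2n)$. Up to an error of $\delta/(2n)$, the loss $\ell(y,\theta)$ equals
$$\big[\ell(y_0,\theta)-\ell(y_0,\theta_0)\big]+\ell(y,\theta_0)+\sum_jb_j(\theta)K(y,\theta_j).$$
Carathéodory's theorem gives a $\delta$-coreset of size at most $m+2$.

For the summary, store the number of points and the sums of $\ell(y_i,\theta_0)$ and of each $K(y_i,\theta_j)$. Round every term to the nearest multiple of $\delta/(n(m+1))$. Since $|b_j|\le1$, rounding adds an error of at most $\delta/2$ to the approximation error of $\delta/2$. Each counter needs $O(\log n)$ bits. ∎

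**Proof of Lemma 2.5.** Apply Lemma A.1 with $\varepsilon=n^{-1/(4J+8)}$. We first bound variances from below.

Let $\|\xi\|_\infty=1$ and $u=\sum_j\xi_jK(\cdot,\theta_j)$. This function differs from $\langle\xi,\phi\rangle$ by a constant. By (a), $|u(x_i)|\ge\varepsilon/m$ for some $i$. Also $u(y_0)=0$, and $u$ is $O(m)$-Lipschitz.

For a small constant $c$, the values of $u$ on the two balls of radius $c\varepsilon/m^2$ around $x_i$ and $y_0$ therefore differ by at least $\varepsilon/(2m)$. On one of these balls, $u$ stays at distance at least $\varepsilon/(4m)$ from its mean. Each ball has probability $\Omega((\varepsilon/m^2)^J)$. Since $\varepsilon^{J+2}=n^{-1/4}$ and $m$ is polylogarithmic, for large $n$ we get
$$\operatorname{Var}\langle\xi,\phi\rangle\ge n^{-1/3}\|\xi\|_2^2\qquad\text{for all }\xi\in\mathbb R^m.$$

We now use the Fourier method of Esseen (1966). Let $a=n^{1/8}$, and let $\chi$ be the characteristic function of $\phi(y)$. For $\|\xi\|_\infty\le1/a$, we have $|\langle\xi,\phi(y)-\phi(y')\rangle|\le1$ for all $y,y'\in\mathcal Y$. Take $y,y'$ independent and use $\cos t\le1-t^2/4$ on $[-1,1]$. This gives
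$$|\chi(\xi)|^2=\mathbb E\cos\langle\xi,\phi(y)-\phi(y')\rangle\le1-\tfrac12\operatorname{Var}\langle\xi,\phi\rangle .$$
For these $\xi$, the characteristic function of $X$ thus has modulus at most $\exp(-n^{2/3}\|\xi\|_2^2/8)$.

The Fourier transform of $\prod_ja(1-a|\xi_j|)_+$ is $\prod_j\big(\sin(t_j/2a)/(t_j/2a)\big)^2$. It is nonnegative everywhere and at least $2^{-m}$ on $[-a,a]^m$. For large $n$, it follows that
$$\Pr[\|X-x\|_\infty\le a]\le(2a)^m\int_{\mathbb R^m}e^{-n^{2/3}\|\xi\|_2^2/8}\,d\xi=\big(2\sqrt{8\pi}\,n^{-5/24}\big)^m\le n^{-m/8}.\qquad∎$$

### A.5 Main Result

**Proof of Theorem 2.6.** In an algebraic model, Lemmas 2.2 and 2.3 give $\rho(e^{-Cr})>H(r)/2$ for some constant $C$. Together with Lemma 2.1, this shows that the exponent is $k$. Counting the available rows in Lemma 2.2 gives $H(r)=O(r^J)$, so $k\le J$.

Lemma 2.4 gives the upper bounds in parts 1 and 2. For part 3, minimize the function decoded from a $\delta/2$-summary. It remains to prove the lower bounds. Take $m$ and $\phi$ from Lemma 2.5.

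*Part 1.* Let $s=\lfloor m/64\rfloor$. Fix $S\subset[n]$ of size $s$ and condition on the points in $S$. Let $W$ be the span of their vectors $\phi(y_i)$. If $S$ supports a $1$-coreset with real weights, then $X=\sum_{i\notin S}\phi(y_i)$ is within sup-distance $2$ of $W$.

We have $\|X\|_2=O(n\sqrt m)$. So $X$ is within sup-distance $3$ of a fixed $1$-net of the Euclidean ball of radius $n^2$ in $W$. Such a net needs at most $(3n^2)^s$ points. By Lemma 2.5 and a union bound over $S$, a coreset of size at most $s$ exists with probability at most
$$n^s(3n^2)^sn^{-m/8}\le n^{-m/16}.$$

*Part 2.* Fix the random bits of the scheme. A valid summary determines $X=\sum_i\phi(y_i)$ within sup-distance $2$. By Lemma 2.5, a $b$-bit scheme succeeds with probability at most $2^bn^{-m/8}$. Hence $b\ge\frac m8\log_2n-1$.

*Part 3.* We show that the memory state after a prefix of the stream reveals the likelihood ratios of that prefix. The tool is a discrete form of the envelope theorem (cf. Milgrom and Segal, 2002). Put
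$$n_0=\lfloor n^{1/(13(J+1))}\rfloor,\qquad s=\lfloor\sqrt{n/2}\rfloor,\qquad R=\lceil n^{3/5}\rceil .$$
Now take $\theta_1,\dots,\theta_m$ from Lemma 2.5 for the sample size $n_0$. For $0\le j\le m$, fix a dataset $Z_j$ of $s$ points whose loss $g_j$ satisfies
$$\sup_{\theta\in\mathcal T}\Big|\frac{g_j(\theta)}s-\int_{\mathcal Y}\ell(y,\theta)\,p_{\theta_j}(y)\,dy\Big|\le s^{-1/3}.\tag{6}$$
For large $n$, a sample from $p_{\theta_j}$ has this property with positive probability. This follows from Hoeffding's inequality and a union bound over a $1/s$-net of $\mathcal T$.

Draw a random sample of size $n_0$, and let $f_0$ be its loss. Feed $R$ copies of it to the algorithm and record the state. For each $j\ge1$ and $0\le t\le s$, continue from this state with $t$ copies of $Z_j$ and $s-t$ copies of $Z_0$. These streams have length $Rn_0+s^2\le n$. All $m(s+1)$ outputs are correct with probability $1-o(1)$. Assume that they are.

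Fix $j$ and call the outputs $\tau_0,\dots,\tau_s$. The loss of the $t$-th stream is $F_t=Rf_0+G_t$, where $G_t=(s-t)g_0+tg_j$. Let $u=g_j-g_0$, so that $F_{t+1}=F_t+u$ and $|u|=O(s)$. Near-optimality of $\tau_t$ and $\tau_{t+1}$ gives
$$-1\le F_t(\tau_{t+1})-F_t(\tau_t)\le1+u(\tau_t)-u(\tau_{t+1}).$$
Summing over $t<s$ yields
$$R\big(f_0(\tau_s)-f_0(\tau_0)\big)+\sum_{t<s}\big(G_t(\tau_{t+1})-G_t(\tau_t)\big)=O(s).$$
The sum is determined by the outputs. So the outputs determine $f_0(\tau_s)-f_0(\tau_0)$ within $O(s/R)=o(1)$.

It remains to identify the endpoints. From $F_s(\tau_s)\le F_s(\theta_j)+1$ and (6), we get
$$\mathrm{KL}(p_{\theta_j}\,\|\,p_{\tau_s})\le2s^{-1/3}+O(Rn_0/s^2)=O(n^{-1/6}).$$
By Pinsker's inequality, the two densities have $L^1$ distance $O(n^{-1/12})$. They are uniformly Lipschitz on a box, so their uniform distance is $O(n^{-1/(12(J+1))})=o(1/n_0)$. They are also bounded away from zero, so the same estimate holds for their logarithms. Hence $f_0(\tau_s)=f_0(\theta_j)+o(1)$. In the same way, $f_0(\tau_0)=f_0(\theta_0)+o(1)$.

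With probability $1-o(1)$, the recorded state and the random bits thus determine all differences $f_0(\theta_j)-f_0(\theta_0)$ within $1$. As in part 2, the state needs at least $\frac m8\log_2n_0-1=\Omega(\log^{k+1}n)$ bits. ∎

### A.6 Normalizing Flows

**Proof of Theorem 3.1.** *Upper bound.* Let $\mathcal C_q$ be the cone of nonnegative combinations of products of at most $q$ factors $y_l$ or $1-y_l$. We claim that the input $x$ of a unit in layer $t$ satisfies $x,\,1-x\in\mathcal C_{d^{t-1}}$.

This is clear for $t=1$. For the induction step, normalize each unit to $\bar h=(h-h(0))/(h(1)-h(0))$. Both $\bar h$ and $1-\bar h$ have nonnegative Bernstein coefficients. Each rescaled output is a convex combination of terms $\bar h_l(x_l)$ or $1-\bar h_l(x_l)$, chosen according to the signs in $\Lambda$. This proves the claim.

Since $h'$ has positive Bernstein coefficients, $Q=h'(x)$ lies in $\mathcal C_G$ and is positive on the cube. It depends only on the receptive field of the unit. Up to a term independent of $y$, $\log\det\nabla T_\theta$ is the sum of the $JL$ functions $\log Q$.

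Partition $I_B\cup\{0,1\}$ into the two singletons and $O(GB)$ intervals, where an interval with midpoint $c$ has half-length at most $\min\{c,1-c\}/(4G)$. Take products of these sets over a receptive field. Let $y$ lie in a resulting cell with center $c$, and let $\zeta\in\mathbb C$ with $|\zeta|\le2$.

At the point $c+\zeta(y-c)$, each factor $y_l$ or $1-y_l$ equals its value at $c$ times a number within $1/(2G)$ of $1$. For a product of at most $G$ factors, the multiplier is within $e^{1/2}-1<2/3$ of $1$. Because the coefficients of $Q$ are nonnegative,
$$\Big|\frac{Q(c+\zeta(y-c))}{Q(c)}-1\Big|<\frac23 .$$
The logarithm of this ratio is therefore holomorphic in $\zeta$ and bounded by $2$, for all parameters. Truncate its Taylor series below degree $r$ and set $\zeta=1$. This approximates $\log Q$ on the cell within $2^{2-r}$ by a polynomial in $y$ of degree less than $r$.

Take $r=\lceil\log_2(8nJL/\delta)\rceil$, so that the total error per observation is at most $\delta/(2n)$. The piecewise polynomials used span a space of dimension at most $JL\,(O(GB)\,r)^k$, which contains the constants.

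Each unit of the last layer outputs a polynomial of degree at most $G$ in at most $k$ variables. So $\|T_\theta\|^2$ lies in a fixed space of dimension at most $J^2(G+1)^{2k}$. Carathéodory's theorem completes the upper bound.

*Lower bound.* Choose a unit whose receptive field $F$ has size $k$. Set it to $x+ax^2/2$ with $a>0$. Set all other units to the identity, and take the free entries of each $\Lambda$ nonnegative.

Each earlier layer then acts as a stochastic matrix. Any stochastic matrix with the allowed pattern and a positive diagonal can occur. The input of the chosen unit is $\langle\pi,y\rangle$ for a probability vector $\pi$ on $F$.

The attainable $\pi$ are dense in the simplex. To see this, fix a path from the unit back to each $l\in F$, and choose among these paths with any desired probabilities. The Markov chain with the same one-step transition probabilities has the same final distribution. A small perturbation makes its diagonals positive. Thus the vectors $v=a\pi$ are dense in $[0,\infty)^F$.

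Multiply all units of the last layer by $s>0$. As $s\to0$, the loss is
$$O(s^2)-\log(1+\langle v,y\rangle)-J\log s+A,$$
where $A$ does not depend on $y$ or $s$. This forces the weights of a $1$-coreset to sum to $n$. By passing to the limit and using continuity in $v$, the coreset is also a $1$-coreset for $-\log(1+\langle v,y\rangle)$ with $v\in[0,1]^F$.

This model is algebraic. Its derivatives at $v=0$ are nonzero multiples of the distinct monomials in $(y_l)_{l\in F}$. So $H(r)=\binom{r+k}k-1$, and Theorem 2.6 applies. ∎

**Proof of Theorem 3.3.** Expanding in $y$ instead of $\theta$ in the proof of Lemma 2.1 gives $\rho(\varepsilon)=O(\log^J(1/\varepsilon))$.

For the lower bound, choose $\mathcal Z$ to contain $0$. By Lemma 2.3, it suffices to find, for large $r$, a triangular Taylor matrix at $0$ of order $r$ with $\Omega(r^J)$ rows and diagonal entries of modulus at least $e^{-O(r)}$.

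Write $\tanh u=\sum_i\tau_iu^i$. The expansion $\tanh u=\sum_{j\ge0}2u/(u^2+(j+\frac12)^2\pi^2)$ gives $|\tau_i|\ge(2/\pi)^i$ for odd $i$.

The first two losses equal $\log\cosh(\langle\theta,y\rangle/2)$ and $-\log\cosh\langle\theta,y\rangle$, up to polynomials of total degree two. Use the rows and columns of even degree between $2$ and $r$. The Taylor matrix is diagonal, with entries of modulus at least $2^{-|\alpha|}|\tau_{|\alpha|-1}|/|\alpha|$.

For the flow, pick one hidden unit. Set all parameters to zero except its incoming weights $v$ and its weight $t$ on the first output. Then $T(y)=y+te_1\tanh\langle v,y\rangle$, and
$$\partial_t\ell\,|_{t=0}=(y_1-\partial_{y_1})\tanh\langle v,y\rangle .$$
So the coefficient of $tv^\alpha$ in $\ell$ is $\tau_{|\alpha|}\frac{|\alpha|!}{\alpha!}(y_1-\partial_{y_1})y^\alpha$. Use these columns for odd $|\alpha|<r$, together with the rows $\beta=\alpha+e_1$. Ordered by degree, the matrix is triangular with diagonal entries $\tau_{|\alpha|}|\alpha|!/\alpha!$. ∎

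### A.7 Lower Bounds for MCTMs

**Proof of Lemma 3.2.** All constants in this proof are absolute. For each distinct data point $z$, let $\omega_z$ be its total weight in a $1$-coreset minus its multiplicity. The coreset guarantee holds with $h$ replaced by $sh$, for every $s>0$. Letting $s\to\infty$ and $s\to0$ shows that
$$\sum_z\omega_z\|\Lambda h(z)\|^2=0,\qquad\sum_z\omega_z=0,\qquad\Big|\sum_z\omega_z\sum_j\log h_j'(z_j)\Big|\le1.\tag{7}$$
We give one instance for each term of the bound. The larger of the two suffices.

*Squared part.* The first identity in (7) is polynomial in the parameters, so it extends to all coefficient vectors. Its terms linear in the off-diagonal entries of $\Lambda$ give $\sum_z\omega_zz_j^az_l^b=0$ for $l<j$ and $1\le a,b\le d$.

These $\binom J2d^2$ monomials are linearly independent. Support the data on that many points of $I_B^J$ at which their evaluation matrix is invertible. Then $\omega=0$, so every one of these points is kept.

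*Logarithmic part.* Use the coordinate $x=(d-1)\ln(y/(1-y))$. It maps $I_B$ onto $[-W,W]$, where $W=\Theta(dB)$ and $W>1$. For an integer $r\ge1$, put $q=\lfloor Wr\rfloor$ and $x_i=i/r$ for $0\le i\le q$. Take the $Jq$ points that have one $x$-coordinate in $\{x_1,\dots,x_q\}$ and all others equal to $0$. Give each multiplicity at least $\lfloor n/(Jq)\rfloor$.

Fix $j$. Let $\nu_i$ be the sum of $\omega_z$ over the points whose $j$-th coordinate is $x_i$. For $i\ge1$ there is exactly one such point.

In (7), take $h_l'=1$ for $l\ne j$ and $h_j'=(1-y)^{d-1}+e^{-t}y^{d-1}$, which is a limit of admissible derivatives. Subtract the case $t=\infty$. With $\sigma(x)=\log(1+e^x)$, this gives
$$\Big|\sum_i\nu_i\sigma(x_i-t)\Big|\le2\qquad\text{for all }t\in\mathbb R .$$

The second difference $g(x)=\sigma(x+1/r)-2\sigma(x)+\sigma(x-1/r)$ is the convolution of the logistic density with $(1/r-|x|)_+$. Its Fourier transform is
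$$\hat g(\xi)=\frac{\pi\xi}{\sinh\pi\xi}\Big(\frac{2\sin(\xi/2r)}{\xi}\Big)^2 .$$
This is nonnegative everywhere and at least $e^{-O(r)}$ for $|\xi|\le\pi r$. Fourier inversion and Parseval's identity on that interval give the first inequality below, and the bound on $\sigma$ gives the second:
$$e^{-O(r)}\|\nu\|_2^2\le\sum_{i,i'}\nu_i\nu_{i'}g(x_i-x_{i'})\le8\|\nu\|_1\le8\sqrt{q+1}\,\|\nu\|_2 .$$

Take $r=\lfloor c\ln n\rfloor$ for a small constant $c$. If $n\ge(JdB)^C$ with $C$ large, then $\|\nu\|_2\le\sqrt n<\lfloor n/(Jq)\rfloor$. No point can therefore have total weight zero. The coreset has at least $Jq=\Omega(JdB\log n)$ points. ∎
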